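# On Lloyd's algorithm after Buckshot seeding: the worst-case separation threshold for balanced clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Monteleoni (2016) seed Lloyd's algorithm by running Single-Linkage on a uniform sample. They prove this accurate for well-separated clusters with bounded tails. We determine the separation it needs when the tails are unrestricted. Suppose that the $k$ clusters have sizes within a factor of two, that their means are $f$ root-mean-square radii apart, and that the sample has size $m\ge 4k\ln k$. Put $J=m/f^2$. With probability $0.9$, the seeds misclassify an $O(J/k)$ fraction of the data. We show that, once $J$ and $k$ exceed a constant, the worst-case fraction after Lloyd's algorithm converges is $\Theta(\min\{1,J^3/k\})$.

For such samples of size $\Theta(k\log k)$, the seeds are therefore accurate when $f\gg\sqrt{\log k}$, while the threshold for the converged solution is $k^{1/3}\sqrt{\log k}$. In between, Lloyd's algorithm can turn an almost correct clustering into one that misclassifies almost every point. Stopping after a fixed number $t\ge3$ of iterations lowers the threshold to $k^{1/4}\sqrt{\log k}$. Our bad datasets depend on $m$ and have dimension up to $k$, and we assume that empty clusters are not reseeded.

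## 1 Introduction

Guarantees for Lloyd's algorithm [8] usually have two parts: a seeding method puts a centroid near every cluster, and Lloyd's updates improve these centroids. Such an analysis is silent when the seeding makes a few mistakes. One might expect the mistakes to stay local, since the updates never increase the $k$-means cost.

We study this question for the seeding method of Tang and Monteleoni [10], a variant of Buckshot [5]. It samples the data uniformly and merges the sample by Single-Linkage. Its mistakes have a particular form. Each sampled outlier can occupy a component of its own and force a merge elsewhere. With $J$ outliers, Single-Linkage can join $J$ clusters into a chain. This affects only $J$ clusters, but a chain of length $J$ costs as much as merging about $J^3$ pairs of neighboring clusters.

We show that Lloyd's algorithm can convert a constant fraction of this excess cost into new mistakes. Consequently, the error bound that follows from monotonicity of the cost is optimal up to a constant factor for balanced clusters.

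## 2 Preliminaries

The dataset $X$ is a multiset of $n$ points in $\mathbb R^d$, with a ground-truth clustering $T_*=\{T_r,\ r\in[k]\}$, $k\ge2$. Cluster $T_r$ has size $n_r$ and mean $\mu_r$. Throughout, $T_*$ is *balanced*: $n_{\max}\le2n_{\min}$.

**Cost and error** For a set $C$ of at most $k$ centroids, let $d(x,C)=\min_{c\in C}\|x-c\|$ and $\phi(C)=\sum_{x\in X}d(x,C)^2$. Let $\phi_*^r=\sum_{x\in T_r}\|x-\mu_r\|^2$ and $\phi_*=\sum_r\phi_*^r$. Assign each point to a nearest centroid. Then $\mathrm{err}(C)$ is the fraction of misclassified points under the best one-to-one matching of centroids to clusters.

**Algorithm 1** Buckshot seeding followed by Lloyd's algorithm [10]

1. Draw $m$ independent uniform samples from $X$.
2. Starting from singletons, repeatedly merge the two components containing the closest pair of unmerged samples, until $k$ components remain. Let $C_0$ consist of their means.
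3. For $t=1,2,\dots$, assign each point of $X$ to a nearest centroid of $C_{t-1}$, and let $C_t$ consist of the means of the resulting clusters.

A centroid with an empty cluster may be left in place or discarded. Our results hold for both conventions and for any tie-breaking rule.

**Separation assumptions** Let $\Delta=\min_{r\ne s}\|\mu_r-\mu_s\|$ and $\sigma^2=\phi_*/n$.

**Definition 1.** *The pair $(X,T_*)$ is $f$-separated if $\Delta\ge f\sigma$.*

The two assumptions of [10] both have the form
$$\|\mu_r-\mu_s\|\ge f\sqrt{\Phi}\left(\frac1{\sqrt{n_r}}+\frac1{\sqrt{n_s}}\right)\qquad\text{for all } r\neq s.$$
In *$f$-center separability*, $\Phi=\phi_*$. In *$f$-weak center separability*, $T_*$ is an optimal $k$-means clustering and $\Phi$ is the sum of the two largest $\phi_*^r$. That sum is at least $2\phi_*/k$, and $n_{\max}\le 2n/k$. Hence:

- $f$-weak center separability implies that the pair is $f$-separated;
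- $f\sqrt k$-weak center separability implies $f$-center separability, which implies that the pair is $f\sqrt k$-separated.

Our upper bounds use only Definition 1. Our lower bounds satisfy weak center separability.

### 2.1 Related work

Kumar and Kannan [6] and Awasthi and Sheffet [3] analyzed Lloyd's algorithm under deterministic separation conditions, with seeds from a spectral projection and an approximation algorithm. Tang and Monteleoni [10] introduced the analysis of Algorithm 1, and later used the same seeding for stochastic $k$-means [11]. Under $f$-center separability with $f$ large enough, they bound the error by $81/(8f^2)$. Under the weak condition they prove an approximation guarantee. Their failure probability contains the term
$$m\exp\big(-2(f/4-1)^2w_{\min}^2\big),$$
where $w_{\min}$ is the smallest ratio of a cluster's mean squared radius to its maximum squared radius. One distant point can make this bound vacuous. Carmel and Krauthgamer [4] show that uniform samples are stable coresets for balanced, strongly separated instances. Their result concerns solutions of low cost, which Single-Linkage need not produce.

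Several negative results show Lloyd's algorithm failing to repair its initialization. Lu and Zhou [9] give a stationary point showing that their initialization condition is nearly necessary. Awasthi et al. [2] give separated instances on which random seeding and $k$-means++ lead to bad local optima. Lederman et al. [7] show that, for noisy data in high dimension, nearly all balanced partitions are fixed points. We know of no earlier tight bound on how far the updates can *increase* the error of a seeding method.

Our construction uses weighted points and gadgets that set one another off. These devices come from the running-time lower bounds of Arthur and Vassilvitskii [1] and Vattani [12]. We also use the classical fact that finite ultrametrics embed in Euclidean space.

### 2.2 Our contributions

For balanced clusters and $4k\ln k\le m=O(k\log k)$, we obtain the following as $k\to\infty$.

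| Output | Error tends to $0$ in probability if | Error can tend to $1$ if |
|---|---|---|
| The seeds $C_0$ | $f\gg\sqrt{\log k}$ | (not studied) |
| $C_t$ for fixed $t\ge3$ | $f\gg k^{1/4}\sqrt{\log k}$ | $f\ll k^{1/4}\sqrt{\log k}$ |
| The converged solution | $f\gg k^{1/3}\sqrt{\log k}$ | $f\ll k^{1/3}\sqrt{\log k}$ |

Section 3 gives the upper bound for the converged solution, which does not involve $w_{\min}$. Section 4 gives the matching lower bound, our main result. Section 5 treats a fixed number of iterations, and shows that the stopping rule proposed in [10] does not prevent the failure.

## 3 Analysis of the error without tail assumptions

We follow the phases of Algorithm 1. Let $Q_r$ be the sum of $\|x-\mu_r\|^2$ over the samples $x$ drawn from $T_r$. Put $Q=\sum_rQ_r$ and $q=Q/\Delta^2$.

**The seeding phase** Call a cluster *mixed* if one of its samples shares a component with a sample from another cluster.

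**Lemma 1.** *Suppose that every cluster is sampled. Then $O(q)$ clusters are mixed. Moreover, $d(\mu_r,C_0)=O(q\Delta)$ if $T_r$ is mixed, and $d(\mu_r,C_0)\le\sqrt{Q_r}$ otherwise.*

*Proof.* All samples from $T_r$ lie within $\sqrt{Q_r}$ of $\mu_r$, which proves the last claim. Let $N$ be the number of mixed clusters and $h$ the distance at which the last merge occurs. Components are connected by edges of length at most $h$, and distinct components are at least $h$ apart.

Suppose that $h<\Delta/4$. Call a sample *far* if it is at least $\Delta/4$ from its own mean. There are at most $16q$ far samples. If $T_r$ is mixed and has no far sample, then a sample $y$ of another cluster satisfies $\|y-\mu_r\|<\Delta/2$. This $y$ is far and determines $r$. Thus $N\le32q$.

Suppose that $h\ge\Delta/4$. Now call a sample far if it is at least $h/2$ from its own mean. There are $F\le4Q/h^2$ far samples. The other samples of any one cluster lie in a single component. At least $k-F$ components contain no far sample, and they meet disjoint sets of clusters. So at least $k-2F$ of them meet just one cluster. At least $k-3F$ of these clusters have no far sample and are not mixed. Thus $N\le12Q/h^2$.

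In both cases $N=O(q)$ and $Nh^2=O(Q)$. A component meeting several clusters has diameter at most
$$Nh+2\sum_{r\text{ mixed}}\sqrt{Q_r}\le Nh+2\sqrt{NQ}=O(\sqrt{NQ}).$$
Every mixed mean is therefore within $O(\sqrt{NQ})=O(q\Delta)$ of a seed. □

**Lloyd's updates** The next lemma converts distances to the means into an error bound.

**Lemma 2.** *If $|C|\le k$ and at most $s$ means have $d(\mu_r,C)>\Delta/8$, then $\mathrm{err}(C)\le4s/k+64\sigma^2/\Delta^2$.*

*Proof.* Match each of the other means to a centroid within $\Delta/8$. At most $s$ centroids are unmatched, and each is at distance less than $\Delta/2$ from at most one mean. So for at least $k-2s$ clusters, all points within $\Delta/8$ of the mean go to the matched centroid. The remaining clusters contain at most $4sn/k$ points. At most $64\phi_*/\Delta^2$ points are farther than $\Delta/8$ from their mean. □

**Theorem 1.** *Let $(X,T_*)$ be balanced and $f$-separated. Let $m\ge4k\ln k$, $\gamma\in(0,1)$ and $\bar J=m/(\gamma f^2)$. With probability at least $1-\gamma-1/k$,*
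$$\mathrm{err}(C_0)=O(\bar J/k)\qquad\text{and}\qquad \mathrm{err}(C_t)=O\big((\bar J+\bar J^3)/k\big)\ \text{ for all }t.$$

*Proof.* Some cluster is missed with probability at most $ke^{-m/2k}\le1/k$. Since $\mathbb EQ=m\sigma^2$, we have $q\le\bar J$ with probability at least $1-\gamma$. Assume that no cluster is missed and that $q\le\bar J$. Note that $k\sigma^2/\Delta^2\le\bar J$.

By Lemma 1, only $O(q)$ means are farther than $\Delta/8$ from $C_0$. Lemma 2 gives the first bound. Lemma 1 also gives
$$\phi(C_t)\le\phi(C_0)\le\phi_*+\sum_rn_r\,d(\mu_r,C_0)^2\le\phi_*+O\big(n_{\max}(q+q^3)\Delta^2\big).$$
Since $\sum_rn_r\,d(\mu_r,C_t)^2\le2\phi_*+2\phi(C_t)$, only $O(\bar J+\bar J^3)$ means are farther than $\Delta/8$ from $C_t$. Apply Lemma 2 again. □

## 4 A matching lower bound

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $c,J_0>0$ with the following property. Let $k\ge J_0$, $m\ge4k\ln k$ and $J=m/f^2\ge J_0$. There is a dataset in dimension $d<k$ whose optimal $k$-means clustering is balanced and $f$-weakly center separable, and on which, with probability at least $1-\gamma$, Algorithm 1 converges to a solution of error at least*
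$$\min\{1-\gamma,\ cJ^3/k\}.$$

Together with Theorem 1, this places the threshold at $f\asymp\sqrt m\,k^{-1/6}$. Replacing $f$ by $f\sqrt k$ in both theorems settles the stronger assumption of [10] as well.

**Corollary 1.** *Let $k$ be large and $4k\ln k\le m=O(k\log k)$. There are constants $c',C'>0$ such that, on balanced $f$-center separable data, the following hold with probability at least $0.9$. If $f\ge C'\sqrt{\log k}$, the final error is below $1/(4k)$. If $1\le f\le c'\sqrt{\log k}$, it is $O(\log^3k/(f^6k))$, and this order is attained on some dataset.*

**Proof idea:** The chain made by Single-Linkage leaves a tight group of $W\asymp J$ clusters at distance $L\asymp J$ from every centroid. This *orphaned* group pulls on the centroids of many other clusters. We make these centroids drop out a few at a time, so that the others advance in small steps and little cost is dissipated. A centroid drops out just when it also loses its own cluster. That cluster joins a new orphaned group at a smaller scale. Orphans of equal generation and scale are placed together, so that groups remain heavy enough to repeat the process. The cost $WL^2$ eventually reaches the smallest scale, where it pays for $\Omega(WL^2)$ lost centroids.

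Fix $\delta\le\min\{\gamma/20,1/100\}$ with $1/\delta$ an integer. In this section, implicit constants may depend on $\delta$.

### 4.1 The cascade

A *site* is a location with a mass in $[1,1+\delta]$. Each site will become one ground-truth cluster. Let $H\ge10$ be an integer, and put
$$P=H+3,\qquad L_\ell=(\ell+10)^4/\delta,\qquad \theta_\ell=\sqrt{(L_\ell-1)^2+5},\qquad L=L_H .$$
For $\ell\ge1$ we have $L_{\ell-1}\ge L_\ell/2$ and $L_\ell-L_{\ell-1}\ge4000/\delta$. All vectors denoted by $e$, $v$ or $z$, with any decorations, are orthonormal.

**Groups** A group $A$ is a set of sites, its *members*. It is indexed by a pair $(g,\ell)$, its generation and level, with $1\le\ell\le H$. Write $L_A=L_\ell$ and $\theta_A=\theta_\ell$. Its base point is
$$p_A=\frac{L_\ell}{\sqrt2}\,e_A+\sum_{i=1}^{\ell}\sqrt{\frac{L_i^2-L_{i-1}^2}{2}}\;v_i ,$$
so that $\|p_A-p_B\|=\max\{L_A,L_B\}$ for $A\neq B$. Each member $b$ of $A$ has a *parent* group $A'$ and lies at
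$$x_b=p_A+\sqrt2\,e_{A'}+z_b .$$
Different members may have different parents. Generation $0$ consists of the *root* $(0,H)$. It has $W_0\ge2\cdot10^6L/\delta$ members of mass one, which use a common extra vector $e_0$ in place of $e_{A'}$.

Let $W_A$, $\bar x_A$ and $V_A$ be the total mass, mean and variance of $A$. Then $V_A\le3$. Put $D_A=\sqrt{\theta_A^2-V_A}\in[L_A-1,L_A]$.

**Children** For $A=(g,\ell)$ define $u_1<\dots<u_P$ by
$$u_1=2\delta,\qquad u_j=\frac1{4-(j-2)/P}\ \ (2\le j<P-\ell),\qquad u_{P-\ell+i}=L_i\ \ (0\le i<\ell),\qquad u_P=D_A .$$
The *children* of $A$ form blocks $1,\dots,P-1$. Block $j$ has mass
$$s_j=W_AD_A\,(1/u_j-1/u_{j+1}),$$
divided equally among $\lfloor s_j\rfloor$ sites. We place the children one generation at a time.

- The sites of block $1$ are *victims*. They lie at $p_A+r_Ae'_A+\delta z_b$, where $r_A^2=\theta_A^2-3-\delta^2$. We also add a *sink* of mass one at $p_A+(r_A+\delta)e'_A$. The sink is not a child.
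- For $1\le i\le\ell-2$, block $P-\ell+i$ is *offered* to the index $(g+1,i)$. If the total mass offered to an index is at least $2H/\delta$, the offered sites become the members of a group with that index. The parent of each is the group that offered it.
- All other children, including those offered without success, are *ballast*. They lie at $p_A+\sqrt{\theta_A^2-3}\;z_b$.

For $j<P-\ell$ we have $s_j\ge W_A/P$. For the other blocks, $s_j\ge W_A(1-u_j/u_{j+1})\ge W_A/(H+10)$. Thus $s_j\ge W_A/(2H)\ge1/\delta$, and all site masses lie in $[1,1+\delta]$. Levels decrease with each generation, so at most $H^2$ indices occur. Distinct sites are at least $\sqrt2\,\delta$ apart.

**Lemma 3 (size).** *For every large $K$, one can choose $H$ and $W_0=\Theta(K^{1/3})$ so that the cascade has at most $K$ sites, of which at least $(1-11\delta)K$ are victims.*

*Proof.* Put $F_A=W_AD_A$, $F=\sum_AF_A$ and $\kappa_i=1-L_i/L_{i+1}$. A group $A$ of level $\ell$ offers mass $\kappa_iF_A/L_i$ to level $i$, for $1\le i\le\ell-2$. Define
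$$y_\ell=1+\sum_{i=1}^{\ell-2}\kappa_iy_i,\qquad y'_\ell=1+\sum_{i=1}^{\ell-2}\kappa_i(1-1/L_i)\,y'_i .$$
By induction, $y'_\ell\ge y_\ell\prod_{1\le i<\ell}(1-1/L_i)\ge(1-\delta/1000)\,y_\ell$.

Multiply each recurrence, at the level of $A$, by $F_A$, and sum over all groups. Since $W_B(L_B-1)\le F_B\le W_BL_B$, the terms of the non-root groups $B$ can be cancelled. Unsuccessful offers have total mass at most $2H^3/\delta$. We obtain
$$\big(F_{\rm root}-2H^3L/\delta\big)\,y'_H\le F\le F_{\rm root}\,y_H .$$
Hence $(1-\delta)W_0Ly_H\le F\le W_0Ly_H$.

Next, $y_{\ell+1}=y_\ell+\kappa_{\ell-1}y_{\ell-1}$ and $\kappa_\ell=4/\ell+O(\ell^{-2})$. The sequence is nondecreasing, so $y_{\ell-1}/y_\ell=1-O(1/\ell)$. It follows that $y_{\ell+1}/y_\ell=1+4/\ell+O(\ell^{-2})$, and so $y_H=\Theta(H^4)$.

The total mass of all sites is $W_0+\sum_A(F_A/(2\delta)-W_A+1)\le F/(2\delta)+1$. The victims have mass $(1-8\delta)F/(2\delta)$. Take
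$$H=\lfloor c_1K^{1/12}\rfloor,\qquad W_0=\lfloor2\delta(K-1)/(Ly_H)\rfloor .$$
For a small constant $c_1$ and large $K$, we have $W_0\ge2\cdot10^6L/\delta$ and $W_0=\Theta(K^{1/3})$. There are at most $K$ sites, and at least $(1-\delta)^3(1-8\delta)K$ victims. □

Say that the members, victims, ballast and sink of $B$ are *based at* $B$. For a child $b$ of $A$, let $c_b(u)$ be the point at distance $u$ from $x_b$ on the segment to $\bar x_A$.

**Lemma 4 (geometry).** *Let $x$ be a member of a group $A$ of level $\ell$.*

1. *Every child of $A$ is at distance $\theta_A$ from $x$. The sink of $A$ is farther away.*
2. *Let $y$ be a convex combination of sites based at a group $B\ne A$, with total weight $\lambda$ on children of $A$. Then $\|x-y\|\ge L_A-\lambda$.*
3. *Let $b$ be a child of $A$ and $0\le u<D_A$. Every site $y\notin A$ other than $b$ has $\|y-c_b(u)\|>u$.*
4. *For $0\le u\le L_{\ell-1}+1$, the distance $\|x-c_b(u)\|$ is the same for all children $b$ of $A$, decreases strictly in $u$, and is less than $L_A-1-u+\delta$.*

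*Proof.* Part 1 follows by expanding the coordinates. For a child that belongs to a group, the squared distance is $L_A^2-2L_A+6=\theta_A^2$.

For part 2, let $S=\max\{L_A,L_B\}$. Then
$$\langle x-y,\ p_A-p_B\rangle=S^2-\lambda L_A-L_B\cdot\mathbf 1[B\text{ is the parent of }x].$$
Divide by $S=\|p_A-p_B\|$, and note that $S\ge L_A+1$ when $B$ is the parent of $x$.

For the remaining parts, put $\beta=u/D_A$ and use
$$\|y-c_b(u)\|^2=(1-\beta)\|y-x_b\|^2+\beta\|y-\bar x_A\|^2-\beta(1-\beta)D_A^2 .$$
By parts 1 and 2, a site $y\notin A$ is at least $\theta_A$ from every member of $A$, hence at least $D_A$ from $\bar x_A$. The right side is then at least $(1-\beta)\|y-x_b\|^2+u^2$, which proves part 3. For $y=x$ it equals
$$(D_A-u)^2+(1-\beta)V_A+\beta\|x-\bar x_A\|^2 .$$
Part 4 follows, since $V_A\le3$, $\|x-\bar x_A\|^2\le6$, $D_A-u\ge3000/\delta$ and $D_A\le L_A-1+\delta/1000$. □

**The schedule** We first describe an idealized run, in which the mass of a site may be divided among its nearest centroids, and a centroid that receives nothing is removed. Every site except the root members starts with its own centroid, at *home* on the site. The clock starts at time $H$. Group $A=(g,\ell)$ is *orphaned* at time $\tau_A=gP+\ell$. The assignments are as follows.

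- At time $\tau_A+j-1$, for $1\le j\le P-1$, group $A$ is in *stage $j$*. Each of its members is divided among the centroids of the children in blocks $j,\dots,P-1$, in proportion to the children's masses. Stage $P-1$ then persists.
- From time $\tau_A+1$ on, the victims of $A$ go to the centroid of its sink.
- In every other case, a site goes to its own centroid.

Blocks $j,\dots,P-1$ have total mass $W_A(D_A/u_j-1)$. So the update in stage $j$ moves their centroids to $c_b(u_j)$. We call these centroids *attached* to $A$, with *displacement* $u_j$.

At time $\tau_A+j$, for $j\le P-2$, block $j$ is dropped. A dropped ballast centroid returns home. A dropped victim centroid receives nothing and is removed. The same happens to the centroid of a member of $(g+1,i)$, because $\tau_A+(P-\ell+i)=\tau_{(g+1,i)}$.

**Lemma 5 (main lemma).** *Every assignment in the schedule is to a nearest centroid. The only ties among nearest centroids occur at members of a group $A$, among all its children's centroids at time $\tau_A$ and among its attached centroids afterwards.*

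*Proof.* Assume that the schedule has been followed before time $gP+i$, where $0\le i<P$. The centroids present are of three kinds.

- *Fast* centroids belong to members of groups $(g,\ell)$ with $\ell\ge i$. They have displacement $L_i$, and their parents are in generation $g-1$.
- *Slow* centroids belong to members of later generations. They are within $1/3$ of home.
- *Private* centroids of a group $B$ belong to its victims, ballast and sink. They lie in the convex hull of the sites based at $B$, and are at home until $B$ is orphaned.

Let $x$ be a member of $A$. By Lemma 4(2), private centroids of other groups are at least $L_A-1$ from $x$. So are private centroids of $A$ that are at home. So is the sink's centroid, whose $e'_A$-coordinate is always at least $r_A\ge L_A-1$. There are four cases.

*(a) $A$ has generation greater than $g$.* The centroid of $x$ is within $1/3$ of it. Other slow centroids are at least $\sqrt2-1/3$ away. Fast ones are more than $L_i$ away by Lemma 4(3).

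*(b) $A=(g,\ell)$ with $\ell>i$.* The centroid of $x$ is at distance $L_i$. Other fast centroids are farther by Lemma 4(3). Slow and private ones are at least $L_A-4/3>L_i$ away.

*(c) $A=(g,i)$.* The children's centroids are at home, at distance $\theta_A<L_A-1/3$, and the sink's centroid is farther. Fast centroids, including that of $x$, are at least $L_A$ away. Slow centroids of non-children are at least $L_A-1/3$ away. A group containing children of $A$ has not yet been orphaned. So Lemma 4(2) applies with $\lambda=0$ to all private centroids of other groups, and they are at least $L_A$ away.

*(d) $A$ was orphaned earlier.* Let $u\ge2\delta$ be the displacement of its attached centroids. By Lemma 4(4), their distance from $x$ is less than $L_A-1-u+\delta<L_A-1$. They therefore beat all other slow and private centroids. Any other fast centroid is at distance at least $\max\{L_i,L_A-L_i\}$, by Lemma 4(2) and (3). Let $\ell$ be the level of $A$.

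- If $A$ has generation $g$, then $L_i>L_A$.
- If $A$ has generation $g-1$ and $i<\ell$, then $u=L_i$.
- Otherwise $u=L_{\ell-1}\ge L_A/2$.

In each case the attached centroids are strictly nearer.

Now consider a ballast site $b$ of a group of level $\ell$. Its own centroid is within $L_{\ell-1}$. All other centroids have $z_b$-coordinate zero, so they are at least $L_\ell-1$ away.

Finally, consider the victims and sink of $A$. Centroids of other sites have $e'_A$-coordinate zero and are at least $r_A$ away. Through the assignment at time $\tau_A$, each of these sites has its own centroid at distance zero. At time $\tau_A+1$, every victim centroid is at least $2\delta$ from every victim, by Lemma 4(3), while the sink's centroid is at distance $\sqrt2\,\delta$. Afterwards the sink's centroid stays within $\sqrt2\,\delta$ of all these sites. □

### 4.2 From sites to points

We now replace fractional assignments and removals by ordinary Lloyd steps. We choose $\xi$ small, then $\eta$ small, then $\Lambda$ large, then $M$ large. Here $o(1)$ denotes a quantity that these choices make arbitrarily small.

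**Lemma 6.** *Each site of mass $s$ can be replaced by $(s+o(1))M$ points within $O(\eta)$ of it so that the following holds. Add one stray point $\Lambda z_b$ for each victim and each non-root member $b$. Start Lloyd's algorithm within $O(\Lambda/M)$ of the means of the non-root sites. Then it follows the schedule, up to $o(1)$, until the last removal. Each removed centroid is instead exiled: it moves to its stray point and never receives another point.*

*This remains true with further points and centroids in a fixed bounded region, provided that, until the last removal, those centroids keep those points, stay more than $2L$ from the cascade's sites, and have $z_b$-coordinate $O(\eta)$ for all non-root $b$.*

*Proof.* **Dropping a block.** In stage $j\le P-2$, multiply the share of block $j$ by $1-\xi$. Give the remainder to the later blocks in proportion to mass. For small $\xi$, all strict inequalities of Lemma 5 survive, and each child's share still increases at every stage in which it takes part. After the update, the later blocks have equal displacements and block $j$ has a smaller one. By Lemma 4(4), block $j$ strictly loses its share at the next assignment.

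**Breaking the other ties.** Since shares increase, we can realize them by moving mass only out of the dropped block, in proportion to the required increments. This gives a distribution on histories $(b_1,\dots,b_{P-1})$, where $b_j$ is the child holding a given piece of mass in stage $j$. Split each member of $A$ into particles, one per history, according to this distribution.

For a given history, put $\pi(b)=P-j$ if $b$ first appears at stage $j$, and $\pi(b)=0$ if it never appears. Shift the particle by
$$\zeta=\eta\sum_{b\text{ a child of }A}\pi(b)\,\frac{z_b}{\langle x_b,z_b\rangle}.$$
Then $\langle\zeta,x_b\rangle=\eta\,\pi(b)$ for children of $A$, and $\zeta$ is orthogonal to every other site location.

At stage $j$, the tied centroids are those of blocks $j,\dots,P-1$. Each has the same fraction $\beta<1$ of its current mass in $A$. The squared distance from the particle to the centroid of $b$ is
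$$\text{(a term independent of }b)-2(1-\beta)\,\eta\,\big(\pi(b)-\beta\bar\pi_b\big)+O(\eta^2),$$
where $\bar\pi_b$ is the average of $\pi(b)$ over the share that $b$ currently holds. The shifts of $b$'s own particles contribute nothing at first order, since they are orthogonal to $x_b$ and to the members of $A$.

All tied children have received the same amount per unit mass at each earlier stage, so $\bar\pi_b$ does not depend on $b$. The particle therefore strictly prefers the tied child with the largest $\pi(b)$. This child is $b_j$, because its predecessors in the history have been dropped. The same computation applies while the last stage persists.

**Exile.** While a centroid holds its own site $b$, its $z_b$-coordinate is bounded below independently of $\eta$. Every other centroid has $z_b$-coordinate $O(\eta)$. For large $\Lambda$, the centroid of $b$ is thus the nearest to $\Lambda z_b$, at distance $\Lambda+O(1)$. Exiled centroids are $\sqrt2\,\Lambda$ away. When the centroid of $b$ loses everything else, it moves onto $\Lambda z_b$.

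Now replace each particle or unsplit site of mass $s$ by $\lfloor sM\rfloor$ points. Rounding and stray points perturb the non-exiled centroids by $O(\Lambda/M)$. There are finitely many comparisons, all strict, so they survive for large $M$.

At every later iteration, the largest cluster has at least $M/2$ points. Its centroid is therefore within distance one of the convex hull of the non-stray points. Every point other than $\Lambda z_b$ is nearer to that centroid than to $\Lambda z_b$. Exile is thus permanent. □

### 4.3 Starting the cascade from the sample

*Proof of Theorem 2.* Take the cascade of Lemma 3 with
$$K=\lfloor\min\{(1-2\delta)k,\ c_2J^3\}\rfloor,$$
where $c_2$ is a small constant. Choosing $J_0$ large makes $K$ large. Put $\varepsilon=\delta/3$ and $R=100L$. We add two more parts.

**The trigger.** Let $a=p_{\rm root}+\sqrt2\,e_0$, so that the root members lie at $a+z_b$. Take new directions $e_1,e_2$, and call the corresponding coordinates *height* and *abscissa*. The trigger has sites of mass one at
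$$a+\varepsilon z_b+Re_1+se_2 .$$
For each root member $b$ we use $s=0$ and $s=4R$, forming the *near end* and the *far end*. For one root member $b_0$ we also use $s=\varepsilon,2\varepsilon,\dots,4R-\varepsilon$, forming the *path*. The path has at most $W_0/1000$ sites. The trigger has $k_1=\Theta(K^{1/3})$ sites in all.

**The decoys.** Complete the number of sites to $k$ with $k_2$ decoys. For large $k$ we have $k_2\ge\delta k\ge4k_1$. They lie in a plane, at a distance from the rest much greater than the diameters of all three parts. In plane coordinates, decoy $i$ has a site of mass one at $(3i\varepsilon,0)$. It also has an *outlier* at $(3i\varepsilon,(-1)^i4\varepsilon)$, of mass
$$w=\frac{8kk_1}{k_2m}.$$
This mass tends to zero as $k$ grows.

Convert all masses to points as in Lemma 6. The dimension is at most $K+O(H^2)<k$.

**The optimal clustering.** Measure cost in units of $M$. Distinct sites are at least $\varepsilon$ apart. Suppose that, in an optimal solution, $s\ge1$ sites have no centroid within $\varepsilon/4$. Keep the nearest centroid of every other site, and move the remaining $s$ centroids onto these sites. This saves at least $s\varepsilon^2/16-o(1)$ on the sites.

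Every outlier now has a centroid within $4.25\varepsilon$. So an outlier gets worse only if it was within $4.25\varepsilon$ of a moved centroid. There are at most $3s$ such outliers, and each loses at most $19\varepsilon^2w$. Stray points cost $o(1)$. The total cost decreases, a contradiction.

Thus every site has its own centroid within $\varepsilon/4$. Apart from the stray points, the optimal clusters are the $k$ sites, with each outlier joined to its decoy. This clustering is balanced. Each cluster costs at most $16\varepsilon^2w+o(1)$, and the means are at least $\varepsilon-o(1)$ apart. It is therefore $f$-weakly center separable if $128f^2w<1$. Since $f^2w\le8k_1/(\delta J)$, this holds for small $c_2$.

**The seeds.** For large $J_0$ and $M$, the following all hold with probability at least $1-\gamma$.

- Every site is sampled, and no stray point is. This fails with probability at most $1/k+o(1)$.
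- At least $k_1$ distinct outliers are sampled. Each is sampled with probability at least $1-e^{-wm/2k}\ge2k_1/k_2$, and these events are pairwise negatively correlated. By Chebyshev's inequality, this fails with probability at most $2/k_1$.
- The samples in the trigger have mean abscissa at least $1.5R$. Given their number $N$, their abscissas are independent, lie in $[0,4R]$ and have mean $2R$. The failure probability is at most $16/N$, and $N\ge k_1$ when every site is sampled.

Let $k_3\in[k_1,k_2]$ be the number of distinct outliers sampled. Single-Linkage first merges the samples within each site and each outlier, leaving $k+k_3$ components. It then makes $k_1-1$ merges at distance at most $\sqrt2\,\varepsilon$, which join the whole trigger. The remaining $k_3-k_1+1\le k_2-1$ merges join decoy sites, at distance $3\varepsilon$. All other distances are at least $4\varepsilon$. So each cascade site has its own seed, and the trigger has a single seed. The decoys and their seeds are too remote to interact with the rest.

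**The first iteration.** Each cascade site stays with its own seed. The nearest cascade seed to a trigger site with offset $\varepsilon z_b$ is that of root member $b$. Near-end sites are within $R+2$ of this seed and at least $1.5R$ from the trigger's seed, so they go to the root seeds. Far-end sites go to the trigger's seed.

Call the root centroids and the trigger's centroid *upper*. After the update, all upper centroids have height at least $R/2-o(1)$ and nonnegative abscissa. The centroid of any root member $b\ne b_0$ is within $R/2+1$ of the near-end sites. The trigger's centroid is within $0.004R+1$ of the far-end sites, and within $4R+1$ of the path sites. The cost of the trigger with respect to the upper centroids is therefore less than $0.3W_0R^2$.

**Later iterations.** While this cost bound holds, some upper centroid is within $0.56R$ of all near-end sites. Since its abscissa is nonnegative, its squared distance from a trigger site of abscissa $s$ is at most $s^2+(0.56R)^2$. The remaining cascade centroids have height and abscissa zero, so their squared distance is at least $s^2+R^2$. Hence the upper centroids keep the trigger.

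Conversely, their height keeps the upper centroids more than $2L$ from the cascade, so they receive nothing else. They run Lloyd's algorithm on the trigger alone, which preserves the bounds on cost, height and abscissa. By induction, Lemma 6 applies from the second iteration on.

At least $(1-11\delta)K$ centroids are therefore exiled. Under any matching, at least that many clusters have at most one point correctly classified. The error is at least $(1-13\delta)K/k$, which proves the theorem. □

## 5 Early stopping

The cascade takes a growing number of iterations to finish. With a fixed number of iterations, the exponent $3$ becomes $2$.

**Theorem 3.** *Under the assumptions of Theorem 1, and with the same probability,*
$$\mathrm{err}(C_t)=O\Big(2^t\big(\sqrt{\bar J/k}+\bar J^2/k\big)\Big)\qquad\text{for all }t.$$
*Conversely, Theorem 2 holds with its error bound replaced by $\mathrm{err}(C_t)\ge\min\{1-\gamma,\ cJ^2/k\}$ for all $t\ge3$.*

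*Proof.* The upper bound is trivial if $f<1$, so assume $f\ge1$. Let $\psi(C)=\sum_xd(x,C)$. An update moves a centroid by at most its average distance to its assigned points. Hence $\psi(C_t)\le2\psi(C_{t-1})$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\psi(C_0)\le n\sigma+O\big(n_{\max}(\sqrt{kq}+q^2)\Delta\big).$$
If $s$ means are farther than $\Delta/8$ from $C_t$, then $s\,n_{\min}\Delta/8\le n\sigma+\psi(C_t)$. The bound follows from Lemma 2 and $\sigma/\Delta\le1/f\le\sqrt{\bar J/k}$.

For the lower bound, reject every offer in the construction, so that the root is the only group. Lemmas 4–6 are unchanged. In Lemma 3 we now have $F=F_{\rm root}$. Taking $H=\lfloor c_1K^{1/8}\rfloor$ and $W_0=\lfloor2\delta(K-1)/L\rfloor$ gives the same counts with $W_0=\Theta(K^{1/2})$. Section 4.3 then applies with $c_2J^2$ in place of $c_2J^3$. The root is orphaned at iteration $2$, and its victims' centroids are exiled at iteration $3$. □

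Tang and Monteleoni [10] propose stopping when no centroid moves as much as one eighth of the smallest distance between centroids.

**Proposition 1.** *Theorem 2 remains true if Algorithm 1 is stopped by this rule.*

*Proof.* Let $A$ be the last group to be orphaned. Through the update at time $\tau_A$, the centroids of its victims are within $2\delta$ of one another. Yet in every iteration up to that time, some centroid moves by at least $\delta$. In the first iteration the root centroids do so, and in the second the centroids of the root's children do. In each later one, an ancestor of $A$ drops a block, whose centroids are exiled or return home from a displacement of at least $1/4-o(1)$. So the rule has not fired by time $\tau_A$, and the next iteration exiles the last victim centroids. □

## 6 Future work

Our construction uses about one dimension for each lost centroid. The threshold in fixed dimension may be smaller, and we do not determine it. We also leave open samples of size below $4k\ln k$, strongly unbalanced clusters, and implementations that reseed empty or very small clusters. Finally, between separations $\sqrt{\log k}$ and $k^{1/3}\sqrt{\log k}$ the seeds are accurate although the converged solution need not be. It would be useful to have a simple modification of Lloyd's update that preserves their accuracy throughout this range.
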